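\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm{d}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Robustness of Optimal Feedback for Degenerate Diffusions]
{Almost Everywhere Robustness of Ergodic Optimal Feedback for a Class of Stabilizable Degenerate Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
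An optimal feedback is computed for an approximate model and then used in the true system. Pradhan and Y\"uksel showed that for nondegenerate diffusions the resulting loss vanishes with the model error, and asked whether this persists when the true diffusion is degenerate. We show that with compact action sets it can fail. There is a stable scalar system, degenerate at a single point, whose ergodic loss exceeds one from every initial state along a convergent sequence of models.

We then prove robustness, with no condition on the rank of the true noise, for systems with drift $f(x)+Bu$, unconstrained actions, and a smooth cost that is strongly convex in $u$. The models satisfy uniform derivative bounds and uniform stabilizability and dissipativity conditions. The approximate models are nondegenerate, though not uniformly so, and an error in $B$ must lie along the actuated directions or be dominated by the model noise. For a model error $\eps$, the ergodic loss is $O(\eps^{1/4})$ from Lebesgue almost every initial state, and the null set cannot be removed. The same rate holds in $L^q_{\mathrm{loc}}$, $q<\infty$, for the normalized discounted loss, uniformly as the discount vanishes. For fully actuated systems the rate is $O(\eps)$, which is sharp for the ergodic cost.
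\end{abstract}

\maketitle

\section{Introduction}

A controller is usually designed for a model that only approximates the system on which it will run. Many such systems are degenerate. Noise may act on velocities and not on positions, vanish on part of the state space, or be absent. The design model is often nondegenerate all the same, because of estimation error or because noise was added to make the Hamilton--Jacobi--Bellman (HJB) equation classically solvable. In this article we ask whether a feedback obtained in this way performs well on the degenerate system over an infinite horizon.

More explicitly, let $a$ and $a_n$ be the diffusion matrices of the true and approximating models. Let $V$ solve the HJB equation of the $n$th model, and let $v_n^*$ be its minimizing selector. It\^o's formula shows that running $v_n^*$ in the true system produces an extra running cost
\[
G=\Tr\bigl((a-a_n)\nabla^2V\bigr).
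\]
If $a$ is nondegenerate, elliptic estimates make $G$ small. If $a$ is degenerate, the limiting value function may have corners, and $G$ may be of order one in thin layers around them. Small volume does not make these layers harmless, since a degenerate process can converge to a null set and stay there.

This formulation of robustness was developed in discrete time by Kara and Y\"uksel \cite{KY} and by Kara, Raginsky and Y\"uksel \cite{KRY}. Pradhan and Y\"uksel \cite{PY} proved robustness for nondegenerate diffusions under several cost criteria, and raised the case of a degenerate limit in their conclusion. Reisinger and Zhang \cite{RZ} obtained stability of regularized feedbacks for nondegenerate exit time problems. For linear dynamics and convex costs on a finite horizon, where optimal feedbacks are Lipschitz, see Guo, Hu and Zhang \cite{GHZ}. Lin et al.\ \cite{Lin} recently bounded the mismatch loss for deterministic nonlinear systems whose value functions are assumed to be $C^2$.

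For degenerate equations, continuity of the \emph{value} in the coefficients is classical \cite{Kr,JK}. In the ergodic setting, Gomes \cite{Go} showed that limits of optimal occupation measures of small noise problems are optimal for the deterministic problem. These results evaluate each feedback in the model for which it was designed. The closest work we know on nonsmooth values is that of Kunisch and V\'asquez-Varas \cite{KV}. For deterministic systems, they show that feedbacks built from mollifications of a semiconcave value function are nearly optimal in $L^q$ of the initial state. Their estimate grows exponentially in time, so it applies on horizons logarithmic in the error.

{\bf Contributions and main results.}
Our positive results concern the class (A1)--(A5) of Section~\ref{S2}. The drift is $f(x)+Bu$ with $u\in\R^m$, the cost is smooth and strongly convex in $u$, and the models are uniformly stabilizable and dissipative at infinity. There is also a compatibility condition on errors in $B$. This is more structure than \cite{PY} requires. In return we assume no ellipticity or hypoellipticity of the true system, no ergodicity of its closed loop, and no convexity in the state. The error in the noise may point in any direction. Let $\eps_n$ be the model error, which tends to zero exactly when the coefficients converge pointwise.
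\begin{itemize}
\item {\it For the ergodic cost:} under (A1)--(A5), for small $\eps_n$, the loss of $v_n^*$ is at most $C\eps_n^\gamma$ from almost every initial state (Theorem~\ref{Terg}). One can always take $\gamma=1/4$. One can take $\gamma=1/2$ if the Lie brackets of the noise fields lie in the range of $B$, and $\gamma=1$ if $B$ is onto.
\item {\it For the discounted cost:} under the same assumptions, the normalized loss has the same rate in $L^q_{\mathrm{loc}}$, $q<\infty$, uniformly as the discount vanishes (Theorem~\ref{Tdisc}).
\item {\it For compact action sets:} the ergodic robustness theorem of \cite{PY} can fail at every initial state once the true noise vanishes at one point (Theorem~\ref{Tcounter}). So the question has a negative answer in the full generality of \cite{PY}.
\item {\it Sharpness:} the null set in Theorem~\ref{Terg} is needed, and its exponent $\gamma=1$ cannot be improved (Theorem~\ref{Tsharp}).
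\end{itemize}

The main new ingredient is a pointwise inequality, Theorem~\ref{Tpoint}. It says that $G$ can be large only where $V$ is very concave \emph{in the actuated directions}, even when the noise error lies in other directions. At such points the true closed loop expands volume rapidly. A flow cannot keep expanding volume at a high rate on a set of positive measure, and this bounds the time average of $G$. The last principle is the one behind the sign of entropy production in the work of Ruelle \cite{Ru} and Baxendale \cite{Ba}. We also use two known tools: the energy estimate of the nonlinear adjoint method \cite{Ev}, and the comparison of the Hessian of the value function with the second order adjoint process \cite[Chapter~5]{YZ}.

Section~\ref{S2} sets up the problem. Section~\ref{S3} gives uniform estimates for the approximating models, and Section~\ref{S4} estimates the mismatch term. Sections~\ref{S5} and~\ref{S6} treat the discounted and ergodic costs. Section~\ref{S7} contains the counterexamples.

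\section{Description of the problem}\label{S2}

Let $W$ be an $\ell$-dimensional Wiener process on a filtered probability space. The true state solves
\begin{equation}\label{true}
\D X_t=\bigl(f(X_t)+BU_t\bigr)\D t+\sigma(X_t)\D W_t,\qquad X_0=x\in\R^d .
\end{equation}
Here $B\in\R^{d\times m}$, the matrix $\sigma$ has columns $\sigma^1,\dots,\sigma^\ell$, and $a=\frac12\sigma\sigma\T$. Some or all of the columns may be zero. A control $U$ is \emph{admissible} if it is progressively measurable, takes values in $\R^m$, and satisfies $\E\int_0^T|U_t|^2\D t<\infty$ for all $T$. The running cost is $c\colon\R^d\times\R^m\to[0,\infty)$.

To allow angular variables, fix $0\le d_0\le d$. All coefficients and costs are assumed $2\pi$-periodic in each of the first $d_0$ state coordinates. Let $\Pi$ be the projection onto the remaining $d-d_0$ coordinates, and put
\[
w(x)=1+|\Pi x|.
\]
For a positive definite matrix $P$ we write $\langle y,z\rangle_P=y\T Pz$, with norm $|\cdot|_P$. We fix $\Lambda\ge1$ and assume the following.

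\begin{itemize}
\item[(A1)] \emph{Regularity:} $f$ and $\sigma$ are $C^3$, and $|B|$, $|f(0)|$, $|\nabla f|$, $|\nabla^2f|$, $|\sigma|$, $|\nabla\sigma|$, $|\nabla^2\sigma|$ are at most $\Lambda$.
\item[(A2)] \emph{Cost:} $c$ is $C^3$, the quantities $c(x,0)$, $|\nabla_xc|$, $|\nabla^2c|$ are at most $\Lambda$, and $\nabla^2_{uu}c\ge\Lambda^{-1}I$.
\item[(A3)] \emph{Incremental stabilizability:} there are $K\in\R^{m\times d}$, a positive definite $P$ and $\lambda>0$ such that for all $x,z$,
\[
2\langle z,(\nabla f(x)-BK)z\rangle_P+3\sum_k|\nabla\sigma^k(x)z|_P^2\le-2\lambda|z|_P^2 .
\]
\item[(A4)] \emph{Dissipativity at infinity:} there is a positive definite $Q$ such that for all $x,y$,
\[
\langle\Pi(x-y),\Pi(f(x)-f(y))\rangle_Q\le\Lambda-|\Pi(x-y)|^2 .
\]
\end{itemize}

Assumption (A3) is a contraction condition with a constant metric, in the spirit of \cite{MS}. It does not require the uncontrolled or the optimally controlled system to contract. Assumption (A4) is a weak dissipativity condition of the kind used in \cite{DHT}, and is void when $d_0=d$.

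\subsection{Cost Criteria}

{\bf Discounted cost.} For $\alpha>0$, let
\[
\cJ_\alpha^U(x)=\E_x\int_0^\infty e^{-\alpha t}c(X_t,U_t)\D t,\qquad V_\alpha(x)=\inf_U\cJ_\alpha^U(x).
\]

{\bf Ergodic cost.} Let
\[
\cE_x(c,U)=\limsup_{T\to\infty}\frac1T\E_x\int_0^Tc(X_t,U_t)\D t,\qquad \cE^*(c)=\inf_x\inf_U\cE_x(c,U).
\]
If $v\colon\R^d\to\R^m$ is bounded and locally Lipschitz, then \eqref{true} has a unique strong solution under $U_t=v(X_t)$. We write $\cJ_\alpha^v$ and $\cE_x(c,v)$ for its costs.

\subsection{Approximating Diffusion Models}

The $n$th model has running cost $c_n\ge0$ and dynamics
\begin{equation}\label{model}
\D Y_t=\bigl(f_n(Y_t)+B_nU_t\bigr)\D t+\sigma_n(Y_t)\D W_t .
\end{equation}
Put $a_n=\frac12\sigma_n\sigma_n\T$, and denote the optimal values by $V_\alpha^n$ and $\cE^{n*}(c_n)$. The \emph{model error} $\eps_n$ is the least number such that, everywhere,
\begin{equation}\label{error}
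|B_n-B|\le\eps_n,\quad|\sigma_n-\sigma|\le\eps_nw,\quad|f_n-f|\le\eps_nw^2,\quad|c_n-c|\le\eps_n(w^2+|u|^3).
\end{equation}

\begin{itemize}
\item[(A5)]
\begin{itemize}
\item[(i)] Each approximating model satisfies (A1)--(A4), with the same $\Lambda,\lambda,K,P,Q$.
\item[(ii)] The matrix $a_n(x)$ is positive definite for every $x$.
\item[(iii)] For every $x$, we have $(B_n-B)(B_n-B)\T\le\Lambda\bigl(a_n(x)+\eps_nB_nB_n\T\bigr)$.
\end{itemize}
\end{itemize}

By the derivative bounds and the choice of weights, $\eps_n\to0$ if and only if $(f_n,B_n,\sigma_n,c_n)$ converges pointwise to $(f,B,\sigma,c)$. Condition (iii) holds if $B_n=B$, or if $a_n\ge|B_n-B|^2I$. It also holds for small $\eps_n$ if the range of $B_n$ lies in that of $B$, since then $B_n-B=B_nR_n$ with $|R_n|=O(\eps_n)$.

\subsection{Continuity and Robustness Problems}

As in \cite{PY}, the \emph{continuity} problem is to compare the optimal values of the two models. The \emph{robustness} problem is to compare the true optimal value with the true cost of the feedback that is optimal for \eqref{model}. Our robustness bounds have the exponent
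\begin{equation}\label{gamma}
\gamma=\begin{cases}
1&\text{if $B$ has rank $d$},\\
1/2&\text{otherwise, if $(\nabla\sigma^j\sigma^k-\nabla\sigma^k\sigma^j)(x)$ lies in the range of $B$ for all $j,k,x$},\\
1/4&\text{in all other cases.}
\end{cases}
\end{equation}
In particular, $\gamma\ge1/2$ for deterministic systems, for additive noise and for scalar noise.

\begin{example}
(i) If $B$ has rank $d$, then (A3) holds for all $f,\sigma$ satisfying (A1). Take $P=I$ and $BK=\theta I$ with $\theta$ large.

(ii) Consider a damped mechanical system with angles $q$ and velocities $y$,
\[
\D q_t=y_t\D t,\qquad \D y_t=\bigl(-y_t+\phi(q_t,y_t)+U_t\bigr)\D t+\varsigma(q_t,y_t)\D W_t .
\]
Let $\phi,\varsigma\in C^3$ be bounded, with two bounded derivatives. The matrix $\varsigma$ may vanish anywhere. Then (A4) holds. For (A3), take $Kz=\theta^2z_1+2\theta z_2$ and use the variables $(z_1,z_2/\theta)$. In these variables, $\nabla f-BK$ is $\theta$ times a fixed Hurwitz matrix plus a term bounded uniformly in $\theta\ge1$. The matrices $\nabla\sigma^k$ also stay bounded. So (A3) holds for large $\theta$, and $\gamma=1/2$.

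(iii) Since (A3) is an open condition, one may add to the $q$ equation in (ii) any noise satisfying (A1) with sufficiently small first derivatives. In general $\gamma=1/4$ in this case.
\end{example}

\subsection*{Notation}
The norm $|\cdot|$ is Euclidean, also for matrices, and $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. The positive constants $C$, $\kappa$ and $\eps_0\le1/4$ depend only on $d,m,\ell,\Lambda,\lambda,B,K,P,Q$, and $C$ may change from line to line. They do not depend on $n$, $\alpha$, $x$ or the ellipticity of $a_n$. We consider $\alpha\le\Lambda$, which is no restriction for a fixed discount. In proofs we write $\eps=\eps_n$. The Hamiltonian of the $n$th model is
\[
H_n(x,p)=\min_{u\in\R^m}\bigl\{(f_n(x)+B_nu)\cdot p+c_n(x,u)\bigr\},
\]
and $H$ is that of the true model.

Assumption (A2) and $c_n\ge0$ give $|\nabla c_n|\le C(1+|u|)$ and $c_n\ge|u|^2/C-C$. The minimizer in $H_n$ is unique, is bounded by $C(1+|p|)$, and is a $C^2$ and uniformly Lipschitz function of $(x,B_n\T p)$.

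We will use two moment bounds, valid in every model. They follow from (A4) with $y=0$ and It\^o's formula for powers of $1+|\Pi X_t|_Q^2$:
\begin{gather}
\E\int_0^Te^{-\alpha t}w(X_t)^2\D t\le Cw(x)^2+C\,\E\int_0^Te^{-\alpha t}(1+|U_t|^2)\D t\qquad(\alpha\ge0),\label{mom2}\\
\E\,w(X_t)^3\le C_R\bigl(1+e^{-t/C}w(x)^3\bigr)\qquad\text{if }|U|\le R.\label{mom3}
\end{gather}

\section{Analysis of the Approximating Models}\label{S3}

We treat both criteria together, with $\alpha=0$ standing for the ergodic cost.

\begin{theorem}\label{Tmodel}
Suppose \textup{(A1)--(A5)} hold. For every $n$ and $\alpha\in[0,\Lambda]$ there are $V\in C^3(\R^d)$, periodic in the angular variables, and $\rho\in\R$ such that
\begin{gather}
\Tr(a_n\nabla^2V)+H_n(x,\nabla V)=\alpha V+\rho,\label{HJB}\\
|\nabla V|\le C,\qquad\nabla^2V\le\kappa I,\qquad0\le\alpha V+\rho\le\Lambda.\label{reg}
\end{gather}
If $\alpha>0$, then $V=V_\alpha^n$ and $\rho=0$. If $\alpha=0$, then $\rho=\cE^{n*}(c_n)$. The minimizing selector $v_{n,\alpha}^*$ of \eqref{HJB} is $C^2$, is bounded by $C$, and is optimal for the $n$th model from every initial state.
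\end{theorem}

\begin{proof}
In Steps 1--4, let $\alpha>0$ and $V=V^n_\alpha$. The zero control gives $0\le V\le\Lambda/\alpha$.

\emph{Step 1: nearby trajectories.}
Let $Y$ solve \eqref{model} from $x$ under $U$. Let $Y+\Delta$ solve it from $x+z$ under $U-K\Delta$. Then $\Delta$ solves a linear equation whose coefficients are the averages of $\nabla f_n-B_nK$ and $\nabla\sigma_n^k$ over the segment from $Y$ to $Y+\Delta$. By convexity these averages satisfy (A3). It\^o's formula gives $\frac{\D}{\D t}\E|\Delta_t|_P^4\le-4\lambda\E|\Delta_t|_P^4$, so
\begin{equation}\label{contract}
\|\Delta_t\|_4\le Ce^{-\lambda t}|z|.
\end{equation}

\emph{Step 2: Lipschitz bound.}
Let $U$ be $\delta$-optimal at $x$, with $\delta\le1$. For $0\le\beta\le\lambda$, put $\cI_\beta=\E\int_0^\infty e^{-(\alpha+\beta)t}|U_t|^2\D t$. For $|z|\le1$, Step 1 and the Cauchy--Schwarz inequality give
\begin{equation}\label{lip}
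V(x+z)-V(x)\le\delta+C|z|\int_0^\infty e^{-(\alpha+\lambda)t}(1+\|U_t\|_2)\D t\le\delta+C|z|\bigl(1+\cI_\beta^{1/2}\bigr).
\end{equation}
Since $\cI_0\le C/\alpha$, the Lipschitz constant $L$ of $V$ is finite.

To bound $L$ uniformly, take $\beta>0$ and let $Y^0$ be the uncontrolled solution from $x$. Put $D_t=\|\Pi(Y_t-Y^0_t)\|_2$. Dynamic programming and periodicity give, for every $T$,
\[
\E\int_0^Te^{-\alpha t}c_n(Y_t,U_t)\D t\le1+\Lambda T+e^{-\alpha T}\E\bigl[V(Y_T^0)-V(Y_T)\bigr]\le1+\Lambda T+e^{-\alpha T}L(C+D_T).
\]
By (A4), $\frac{\D}{\D t}\E|\Pi(Y_t-Y_t^0)|_Q^2\le C-D_t^2+C\E|U_t|^2$. Hence
\[
\int_0^\infty e^{-(\alpha+\beta)t}D_t^2\D t\le C(\beta^{-1}+\cI_\beta).
\]
Integrating the dynamic programming inequality against $\beta e^{-\beta T}\D T$, we obtain
\[
\cI_\beta\le C\bigl(\beta^{-1}+L+L\sqrt{\beta\cI_\beta}\bigr),\qquad\text{and thus}\qquad\cI_\beta\le C(\beta^{-1}+L+\beta L^2).
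\]
Now \eqref{lip} yields $L^2\le C(\beta^{-1}+L+\beta L^2)$, with $C$ independent of $\beta$. A fixed small $\beta$ gives $L\le C$.

\emph{Step 3: smoothness.}
The function $V$ is a viscosity solution of \eqref{HJB} \cite[Section~4.3]{Ph}. A test function touching $V$ has gradient at most $L$ at the contact point. So $V$ also solves the equation in which actions are restricted to a sufficiently large closed ball. By (A5)(ii) and \cite[Theorem~3.5.6]{ABG}, this restricted equation has a bounded $C^2$ solution $\tilde V$. Using $\tilde V\pm\delta\log(1+|x|^2)$ as test functions and letting $\delta\to0$ shows that $V=\tilde V$. Interior Schauder theory \cite[Chapter~6]{GT} gives $V\in C^3$. The selector $v=v^*_{n,\alpha}$ is therefore $C^2$ and bounded by $C$. It is optimal by It\^o's formula.

\emph{Step 4: semiconcavity.}
Apply Step 1 with $U_t=v(Y_t)$ and displacements $\pm z$, obtaining $\Delta^\pm$. The sum $\Sigma=\Delta^++\Delta^-$ starts at zero. It solves the linear equation with coefficients $\nabla f_n(Y)-B_nK$ and $\nabla\sigma_n^k(Y)$, with drift and diffusion errors bounded by $C(|\Delta^+|^2+|\Delta^-|^2)$. By (A3) and \eqref{contract},
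\[
\tfrac{\D}{\D t}\E|\Sigma_t|_P^2\le-\lambda\E|\Sigma_t|_P^2+Ce^{-4\lambda t}|z|^4 .
\]
Thus $\|\Sigma_t\|_2\le Ce^{-\lambda t/2}|z|^2$. Since $U$ is bounded, Taylor's formula for $c_n$ gives
\[
V(x+z)+V(x-z)-2V(x)\le C\,\E\int_0^\infty\bigl(|\Sigma_t|+|\Delta_t^+|^2+|\Delta_t^-|^2\bigr)\D t\le\kappa|z|^2 .
\]

\emph{Step 5: vanishing discount.}
Fix $n$. By Step 2 and interior elliptic estimates, along a sequence $\alpha\downarrow0$ we have $V_\alpha^n-V_\alpha^n(0)\to V$ in $C^2_{\mathrm{loc}}$ and $\alpha V_\alpha^n\to\rho$ pointwise, with $\rho$ constant. The limit satisfies \eqref{HJB} and \eqref{reg}, and is $C^3$. By It\^o's formula and \eqref{mom3}, its selector has ergodic cost $\rho$ from every $x$. For any control, the Abelian inequality bounds the ergodic cost below by $\limsup_{\alpha\downarrow0}\alpha V_\alpha^n(x)\ge\rho$. This proves optimality.
\end{proof}

\begin{remark}
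We write $v_n^*=v^*_{n,0}$. Up to Lebesgue null sets, $v^*_{n,\alpha}$ is the only bounded optimal stationary feedback. Indeed, the excess cost of another bounded feedback $\tilde v$ is at least the integral of $|\tilde v-v^*_{n,\alpha}|^2/(2\Lambda)$ against its discounted occupation measure, or its invariant measure if $\alpha=0$. These measures have positive densities by (A5)(ii). We always use the continuous version.
\end{remark}

\section{Analysis of the Mismatch Term}\label{S4}

Fix $n$ and $\alpha\in[0,\Lambda]$. Let $V$, $\rho$ and $v=v^*_{n,\alpha}$ be as in Theorem~\ref{Tmodel}, and define
\[
M=\kappa I-\nabla^2V\ge0,\qquad\Theta=\Tr(B_n\T MB_n),\qquad g=\Tr(a_nM),\qquad\Gamma=w^3+\Theta .
\]
The function $\Theta$ measures the concavity of $V$ in the actuated directions. By \eqref{HJB},
\begin{equation}\label{g}
g=\kappa\Tr a_n+f_n\cdot\nabla V+v\cdot B_n\T\nabla V+c_n(\cdot,v)-\alpha V-\rho,\qquad\text{so}\qquad0\le g\le Cw.
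\end{equation}
The mismatch term is
\begin{equation}\label{G}
G=\Tr\bigl((a-a_n)\nabla^2V\bigr)=\kappa\Tr(a-a_n)+g-\Tr(aM).
\end{equation}

We first bound $G$ in terms of $\Theta$. The idea is that if $\Theta(x)$ is moderate, then the optimal action is nearly constant for a short time after starting at $x$. On that time interval the problem is nearly linear, and the noise has time to smooth $V$.

\begin{theorem}\label{Tpoint}
Suppose \textup{(A1)--(A5)} hold and $\eps_n\le\eps_0$. Then, with $\gamma$ as in \eqref{gamma},
\[
G(x)\le C\eps_n^\gamma\,\Gamma(x)\qquad\text{for all }x\in\R^d .
\]
\end{theorem}

\begin{proof}
Fix $x$, and write $w$ and $\Gamma$ for their values at $x$. The first term on the right of \eqref{G} is at most $C\eps w$. We may therefore assume that $\eps>0$ and
\begin{equation}\label{wlog}
\Tr(aM)(x)\le g(x)\le Cw .
\end{equation}

Suppose first that $B$ has rank $d$. For small $\eps_0$ we have $\Tr M\le C\Theta$. Since $M\ge0$, at $x$ we get
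\[
g-\Tr(aM)\le\Tr\bigl((\sigma_n-\sigma)\T M\sigma_n\bigr)\le\eps w\sqrt{2g\Tr M}\le C\eps\sqrt{w^3\Theta}\le C\eps\Gamma .
\]
This proves the case $\gamma=1$.

For the other cases, let $Y$ solve \eqref{model} from $x$ under $U_t=v(Y_t)$, and put $F_n=f_n+B_nv$. Let $J$ be the derivative of the solution in its initial state when the control process $U$ is held fixed:
\[
\D J_t=\nabla f_n(Y_t)J_t\D t+\sum_k\nabla\sigma_n^k(Y_t)J_t\D W_t^k,\qquad J_0=I.
\]
All times below lie in $[0,1]$. By (A1) and the bound on $v$,
\begin{equation}\label{short}
\Bigl\|\sup_{r\le t}|Y_r-x|\Bigr\|_4\le Cw\sqrt t,\qquad\Bigl\|\sup_{r\le t}|J_r-I|\Bigr\|_4\le C\sqrt t .
\end{equation}

\emph{Step 1: the energy estimate.}
Put $p_t=\nabla V(Y_t)$ and $Z_t=\nabla^2V(Y_t)\sigma_n(Y_t)$. Differentiating \eqref{HJB} and applying It\^o's formula gives $\D p_t=\mu_t\D t+Z_t\D W_t$, where
\[
\mu^i_t=\alpha p_t^i-\partial_if_n(Y_t)\cdot p_t-\partial_{x_i}c_n(Y_t,U_t)-\Tr\bigl(\partial_i\sigma_n(Y_t)\T Z_t\bigr).
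\]
Thus $|\mu_t|\le C(1+|Z_t|)$. Since $p$ is bounded, It\^o's formula for $|p_t|^2$, localization and Young's inequality give
\begin{equation}\label{energy}
\E\int_0^1|Z_r|^2\D r\le C,\qquad\Bigl\|\int_0^t\mu_r\D r\Bigr\|_2\le C\sqrt t .
\end{equation}

\emph{Step 2: propagation of the Hessian bound.}
We claim that for every $z\in\R^d$,
\begin{equation}\label{super}
\E\bigl[J_tz\cdot M(Y_t)J_tz\bigr]\le e^{\alpha t}\,z\cdot M(x)z+C\sqrt t\,|z|^2 .
\end{equation}
Take $|z|=1$. Let $Y^y$ solve \eqref{model} from $y$ under the same process $U$. By \eqref{HJB},
\[
V(y)\le\E\Bigl[\int_0^te^{-\alpha r}\bigl(c_n(Y_r^y,U_r)-\rho\bigr)\D r+e^{-\alpha t}V(Y_t^y)\Bigr],
\]
with equality at $y=x$. Put $\Delta^\pm=Y^{x\pm hz}-Y$. Gronwall's inequality gives $\|\Delta_r^\pm\|_4\le Ch$ and $\|\Delta_r^++\Delta_r^-\|_2\le C\sqrt r\,h^2$. Moreover $\Delta^\pm_t/h\to\pm J_tz$ in $L^2$ as $h\downarrow0$. Define
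\[
R(y,\zeta)=V(y)+\nabla V(y)\cdot\zeta+\tfrac\kappa2|\zeta|^2-V(y+\zeta).
\]
Then $R\ge0$ and $R(y,\zeta)=\frac12\zeta\cdot M(y)\zeta+o(|\zeta|^2)$. Taking second differences, we find
\[
V(x+hz)+V(x-hz)-2V(x)\le C\sqrt t\,h^2+e^{-\alpha t}\sum_\pm\E\Bigl[\tfrac\kappa2|\Delta_t^\pm|^2-R(Y_t,\Delta_t^\pm)\Bigr].
\]
Divide by $h^2$ and apply Fatou's lemma to the terms containing $R$. This gives
\[
\kappa-z\cdot M(x)z\le C\sqrt t+e^{-\alpha t}\,\E\bigl[\kappa|J_tz|^2-J_tz\cdot M(Y_t)J_tz\bigr].
\]
Since $\E|J_tz|^2\le1+C\sqrt t$, the claim follows.

\emph{Step 3: the optimal action is nearly constant.}
Put $\Theta_r=\Tr\bigl((J_rB_n)\T M(Y_r)J_rB_n\bigr)$. By \eqref{super}, $\E\Theta_r\le C\Gamma$. Write $B_n=J_rB_n-(J_r-I)B_n$ and $Z_r=(\kappa I-M(Y_r))\sigma_n(Y_r)$. The Cauchy--Schwarz inequality for the form $M(Y_r)$ gives
\[
|B_n\T Z_r|\le C|J_r|+\sqrt{2g(Y_r)\Theta_r}+C|J_r-I|\,|Z_r| .
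\]
By \eqref{g} and \eqref{short}, $\|\sup_{r\le1}\sqrt{g(Y_r)}\|_4\le C\sqrt w$. H\"older's inequality with $\frac34=\frac14+\frac12$, together with \eqref{short} and \eqref{energy}, yields
\[
\Bigl\|\Bigl(\int_0^t|B_n\T Z_r|^2\D r\Bigr)^{1/2}\Bigr\|_{4/3}\le C\sqrt t+C\sqrt w\sqrt{t\Gamma}\le C\Gamma\sqrt t .
\]
Recall that $v(y)$ is a Lipschitz function of $(y,B_n\T\nabla V(y))$. The Burkholder--Davis--Gundy inequality and \eqref{energy} therefore give
\begin{equation}\label{action}
\|B_n\T(p_t-p_0)\|_{4/3}+\|F_n(Y_t)-F_n(x)\|_{4/3}\le C\Gamma\sqrt t .
\end{equation}
Next, \eqref{g} shows that
\[
\bigl|g(Y_t)-g(x)-f_n(x)\cdot(p_t-p_0)\bigr|\le C|Y_t-x|+C|B_n\T(p_t-p_0)| .
\]
The increment $p_t-p_0$ need not be small, but its mean is at most $C\sqrt t$ in norm by \eqref{energy}. Hence
\begin{equation}\label{gmean}
\E\,g(Y_t)\ge g(x)-C\Gamma\sqrt t .
\end{equation}

\emph{Step 4: comparison of the two noises.}
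Put $D_r=J_r\sigma(x)-\sigma_n(Y_r)$. Since $M\ge0$,
\[
\tfrac12\Tr\bigl((J_r\sigma(x))\T M(Y_r)J_r\sigma(x)\bigr)\ge g(Y_r)+\Tr\bigl(D_r\T M(Y_r)\sigma_n(Y_r)\bigr)\ge g(Y_r)-C|D_r|-\Tr(D_r\T Z_r).
\]
By \eqref{super} and \eqref{wlog}, the left side has mean at most $\Tr(aM)(x)+Cw\sqrt r$. Combining this with \eqref{G} and \eqref{gmean}, we get, for almost every $r$,
\begin{equation}\label{Gr}
G(x)\le C\Gamma(\eps+\sqrt r)+C\,\E|D_r|+\E\Tr(D_r\T Z_r).
\end{equation}

It\^o's formula, (A1) and \eqref{short} give the expansions
\begin{equation}\label{taylor}
\begin{aligned}
J_r\sigma_n^k(x)&=\sigma_n^k(x)+\sum_j(\nabla\sigma_n^j\sigma_n^k)(x)W_r^j+O(wr),\\
\sigma_n^k(Y_r)&=\sigma_n^k(x)+\sum_j(\nabla\sigma_n^k\sigma_n^j)(x)W_r^j+O(wr),
\end{aligned}
\end{equation}
with errors measured in $L^2$. Put $b_{jk}=(\nabla\sigma_n^j\sigma_n^k-\nabla\sigma_n^k\sigma_n^j)(x)$. Then the $k$th column of $D_r$ equals $\sum_jb_{jk}W_r^j$, up to an $L^2$ error of at most $Cw(\eps+r)$. Average \eqref{Gr} over $r\in[0,s]$ and use \eqref{energy} for this error. With $Z^k$ the $k$th column of $Z$, we obtain
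\[
G(x)\le C\Gamma\Bigl(\sqrt s+\frac\eps{\sqrt s}\Bigr)+\frac1s\,\E\int_0^s\sum_{j,k}W_r^j\,b_{jk}\cdot Z_r^k\,\D r .
\]
Let $A_t^{jk}=\frac12\int_0^t(W^j\D W^k-W^k\D W^j)$ be the L\'evy areas, and put $\eta^{jk}=A_s^{jk}/s$. Then $\E\eta^{jk}=0$ and $\|\eta^{jk}\|_4\le C$. Since $b_{jk}=-b_{kj}$, the It\^o isometry shows that for any $t\ge s$ the last term equals
\[
2\sum_{j<k}\E\Bigl[\eta^{jk}\,b_{jk}\cdot\int_0^tZ_r\D W_r\Bigr].
\]
Using \eqref{energy} again, we conclude that for $0<s\le t\le1$,
\begin{equation}\label{Garea}
G(x)\le C\Gamma\Bigl(\sqrt t+\frac\eps{\sqrt s}\Bigr)+2\sum_{j<k}\E\bigl[\eta^{jk}\,b_{jk}\cdot(p_t-p_0)\bigr].
\end{equation}

Suppose that the brackets of the true noise fields lie in the range of $B$. Taylor's formula on a ball of radius $\sqrt\eps$ gives $|\nabla\sigma_n-\nabla\sigma|(x)\le Cw\sqrt\eps$. Hence $b_{jk}=B_n\zeta_{jk}+O(w\sqrt\eps)$ with $|\zeta_{jk}|\le C$. Taking $s=t=\eps$ in \eqref{Garea} and using \eqref{action} proves the case $\gamma=1/2$.

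\emph{Step 5: general brackets.}
We show that $b_{jk}\cdot p_t$ is almost uncorrelated with the area accumulated before a time $s\ll t$.

The process $\bW_t=(W_t,(A_t^{jk})_{j<k})$ is Brownian motion on the free nilpotent group of step two. The group law is
\[
(y,A)*(y',A')=\bigl(y+y',\,A+A'+\tfrac12y\wedge y'\bigr),\qquad(y\wedge y')^{jk}=y^jy'^k-y^ky'^j .
\]
The density of $\bW_1$ is a Schwartz function \cite[Chapter~1]{FS}. Left translations preserve Lebesgue measure and are generated by vector fields with polynomial coefficients. Differentiating the translated density and then rescaling gives, for bounded Borel $\psi$ and $\tau>0$,
\begin{equation}\label{TV}
\bigl|\E\,\psi\bigl((y,A)*\bW_\tau\bigr)-\E\,\psi(\bW_\tau)\bigr|\le C\sup|\psi|\,\Bigl(\frac{|y|}{\sqrt\tau}+\frac{|A|}\tau\Bigr).
\end{equation}

Insert \eqref{action} and the second line of \eqref{taylor} into the equation for $Y$. This gives
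\[
Y_t=x+tF_n(x)+\sigma_n(x)W_t+\sum_{j,k}(\nabla\sigma_n^k\sigma_n^j)(x)\int_0^tW^j\D W^k+e_t,\qquad\|e_t\|_{4/3}\le C\Gamma t^{3/2}.
\]
Now $\int_0^tW^j\D W^k=\frac12(W_t^jW_t^k-\delta_{jk}t)+A_t^{jk}$. Hence $Y_t=\Phi(\bW_t)+e_t$, where
\[
\Phi(y,A)=\Phi_0(y)-\sum_{j<k}b_{jk}A^{jk}
\]
and $\Phi_0$ is a deterministic polynomial.

Fix $j<k$ and write $b=b_{jk}$ and $\eta=\eta^{jk}$. Let $\mathbf e$ be the unit vector of the coordinate $A^{jk}$. For $h>0$, define
\[
\psi=h^{-1}\bigl[V(\Phi+hb)-V(\Phi)\bigr].
\]
Then $|\psi|\le C$ and $\psi(\cdot+h\mathbf e)=h^{-1}[V(\Phi)-V(\Phi-hb)]$. Semiconcavity places $b\cdot\nabla V(Y_t)$ between the forward and backward difference quotients at $Y_t$, up to $Ch$. Since $V$ is Lipschitz, it follows that
\[
\psi(\bW_t)-C\bigl(h+|e_t|/h\bigr)\le b\cdot p_t\le\psi(\bW_t+h\mathbf e)+C\bigl(h+|e_t|/h\bigr).
\]
Writing $\eta=\eta^+-\eta^-$ and using $\E\eta=0$, we get
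\begin{equation}\label{sandwich}
\E\bigl[\eta\,b\cdot(p_t-p_0)\bigr]\le\E\bigl[\eta^+\psi(\bW_t+h\mathbf e)\bigr]-\E\bigl[\eta^-\psi(\bW_t)\bigr]+C\bigl(h+\Gamma t^{3/2}/h\bigr).
\end{equation}

Let $t\ge2s$. We have $\bW_t=\bW_s*\bW'$ and $\bW_t+h\mathbf e=(\bW_s+h\mathbf e)*\bW'$, where $\bW'$ is a copy of $\bW_{t-s}$ independent of $\bW_s$. Put $\bar\psi=\E\psi(\bW')$. By \eqref{TV}, the conditional means of $\psi(\bW_t)$ and $\psi(\bW_t+h\mathbf e)$ given $\bW_s$ both differ from $\bar\psi$ by at most
\[
C\Bigl(\frac{|W_s|}{\sqrt t}+\frac{|A_s|+h}t\Bigr).
\]
The constant $\bar\psi$ contributes $\bar\psi\,\E\eta=0$ to \eqref{sandwich}. Thus \eqref{Garea} becomes
\[
G(x)\le C\Gamma\Bigl(\sqrt t+\frac\eps{\sqrt s}+\sqrt{\frac st}+\frac ht+\frac{t^{3/2}}h\Bigr).
\]
The choice $t=\eps$, $s=\eps^{3/2}$, $h=\eps^{5/4}$ completes the proof.
\end{proof}

Next we bound $\Gamma$ along the \emph{true} closed loop. Let $\varphi$ be the probability density on $\R^d$ proportional to $(1+|x|^2)^{-d}$.

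\begin{theorem}\label{Tvol}
Suppose \textup{(A1)--(A5)} hold and $\eps_n\le\eps_0$. Let $X$ solve \eqref{true} under $v^*_{n,\alpha}$. There is a Borel function $N=N_{n,\alpha}\colon\R^d\to[0,\infty]$ such that $\int e^N\varphi\,\D x\le2$ and
\begin{equation}\label{occupation}
\E_x\int_0^T\Gamma(X_t)\D t\le C\bigl(T+w(x)^3+N(x)\bigr)\qquad\text{for all }x\in\R^d,\ T\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Put $F=f+Bv$ and $S=(\nabla^2_{uu}c_n(\cdot,v))^{-1}$, so that $\Lambda^{-1}I\le S\le\Lambda I$. Differentiating the identity $\nabla_uc_n(\cdot,v)+B_n\T\nabla V=0$ gives $|\nabla v-SB_n\T M|\le C$. Hence $\dv F\ge\Tr(BSB_n\T M)-C$. With $E=B-B_n$, Young's inequality and (A5)(iii) give
\[
\Tr(BSB_n\T M)\ge\tfrac12\Tr(B_nSB_n\T M)-\tfrac12\Tr(ESE\T M)\ge\frac\Theta{2\Lambda}-\frac{\Lambda^2}2(g+\eps\Theta).
\]
By \eqref{g}, for small $\eps_0$,
\begin{equation}\label{div}
\dv F\ge\frac\Theta{4\Lambda}-Cw .
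\end{equation}

Define
\[
\log\mathcal D_t=\int_0^t\Bigl(\dv F-\tfrac12\sum_k\Tr\bigl((\nabla\sigma^k)^2\bigr)\Bigr)(X_r)\D r+\sum_k\int_0^t\dv\sigma^k(X_r)\D W_r^k .
\]
We claim that
\begin{equation}\label{liouville}
\int_{\R^d}\E_x\bigl[\varphi(X_t)\mathcal D_t\bigr]\D x\le1 .
\end{equation}
Replace $F$ by a compactly supported $C^2$ field that agrees with it on the ball of radius $R$. The coefficients then have two bounded derivatives, so the equation generates a flow of $C^1$ diffeomorphisms \cite[Theorem~4.6.5]{Ku}. By It\^o's formula, its Jacobian determinant is the corresponding $\mathcal D_t$. A change of variables gives equality in \eqref{liouville} for this flow. For fixed $x$, the process $X$ does not explode. So almost surely the truncated and original processes agree on $[0,t]$ for all large $R$. Fatou's lemma proves the claim.

Since $|F|\le C(1+|x|)$ and $\sigma$ is bounded, the It\^o process $\log\varphi(X_t)$ has drift and diffusion coefficients bounded by $C$. By \eqref{div} and \eqref{mom3}, there is a constant $C_1$ such that
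\[
\E_x\log\frac{\varphi(X_t)\mathcal D_t}{\varphi(x)}\ge\frac1{4\Lambda}\E_x\int_0^t\Theta(X_r)\D r-C_1\bigl(t+w(x)^3\bigr)=:\Psi_t(x).
\]
Jensen's inequality and \eqref{liouville} give $\int e^{\Psi_t}\varphi\,\D x\le1$ for every $t$. Set
\[
N=\sup_{j=1,2,\dots}(\Psi_j-j)^+ .
\]
Then $\int e^N\varphi\,\D x\le1+\sum_{j\ge1}e^{-j}\le2$. The inequality $\Psi_j\le j+N$ with $j=\lfloor T\rfloor+1$, together with \eqref{mom3}, gives \eqref{occupation}.
\end{proof}

Finally, \eqref{HJB}, \eqref{error} and Theorem~\ref{Tpoint} show that for $\eps_n\le\eps_0$,
\begin{equation}\label{residual}
\Tr(a\nabla^2V)+(f+Bv)\cdot\nabla V+c(\cdot,v)-\alpha V-\rho\le G+C\eps_nw^2\le C\eps_n^\gamma\,\Gamma .
\end{equation}

\section{Analysis of Discounted Cost}\label{S5}

We begin with continuity. Estimates of this type are classical \cite{Kr,JK}. We include a proof because we need uniformity in $\alpha$.

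\begin{theorem}\label{Tcont}
Suppose \textup{(A1)--(A5)} hold. Then for all $\alpha\in(0,\Lambda]$ and $x\in\R^d$,
\[
|V_\alpha^n(x)-V_\alpha(x)|\le C\eps_n\bigl(\alpha^{-1}+w(x)^2\bigr).
\]
\end{theorem}

\begin{proof}
Let $V,\rho,v$ be as in Theorem~\ref{Tmodel}. For later use we allow $\alpha=0$ until the last paragraph. Let $X$ solve \eqref{true} under an admissible $U$, and define $\xi$ by
\[
\D\xi_t=-(\Lambda^2+1)\xi_t\D t+\bigl(\sigma_n(X_t+\xi_t)-\sigma(X_t)\bigr)\D W_t,\qquad\xi_0=0 .
\]
By (A1) and \eqref{error},
\begin{equation}\label{xi}
\tfrac{\D}{\D t}\E|\xi_t|^2\le-2\E|\xi_t|^2+2\eps^2\,\E\,w(X_t)^2 .
\end{equation}
Put $I_T=\E\int_0^Te^{-\alpha t}w(X_t)^2\D t$. Integrating \eqref{xi}, and using the Cauchy--Schwarz inequality and $w\ge1$, we get $\E\int_0^Te^{-\alpha t}|\xi_t|\D t\le\eps I_T$.

The process $\tilde X=X+\xi$ has diffusion coefficient $\sigma_n(\tilde X)$. Since $p=\nabla V(\tilde X_t)$ is bounded, so are the minimizers in both Hamiltonians. Therefore
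\[
(f(X_t)+BU_t)\cdot p+c(X_t,U_t)\ge H(X_t,p)\ge H_n(\tilde X_t,p)-C\bigl(\eps w(X_t)^2+|\xi_t|\bigr).
\]
If $U_t=v(\tilde X_t)$, the left side is also at most $H_n(\tilde X_t,p)+C(\eps w(X_t)^2+|\xi_t|)$. This choice is admissible, because the resulting system for $(X,\xi)$ is locally Lipschitz with linear growth. It\^o's formula and \eqref{HJB} now give
\begin{equation}\label{shadow}
\E\Bigl[\int_0^Te^{-\alpha t}\bigl(c(X_t,U_t)-\rho\bigr)\D t+e^{-\alpha T}V(\tilde X_T)\Bigr]-V(x)\ 
\begin{cases}\ge-C\eps I_T&\text{for all }U,\\ \le C\eps I_T&\text{for }U=v(\tilde X).\end{cases}
\end{equation}

Let $\alpha>0$. If $U=v(\tilde X)$, or if $\cJ_\alpha^U(x)\le V_\alpha(x)+1$, then $\E\int_0^\infty e^{-\alpha t}|U_t|^2\D t\le C/\alpha$. By \eqref{mom2}, $I_\infty\le C(\alpha^{-1}+w(x)^2)$ in both cases. Since $V$ is bounded, letting $T\to\infty$ in \eqref{shadow} proves the theorem.
\end{proof}

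The control $v(\tilde X)$ in this proof uses the true diffusion coefficient, which the designer does not know. The next theorem concerns the feedback $v(X)$ itself.

\begin{theorem}\label{Tdisc}
Suppose \textup{(A1)--(A5)} hold and $\eps_n\le\eps_0$. Let $\gamma$ be as in \eqref{gamma} and $N_{n,\alpha}$ as in Theorem~\ref{Tvol}. Then for all $\alpha\in(0,\Lambda]$ and $x\in\R^d$,
\[
0\le\alpha\bigl(\cJ_\alpha^{v^*_{n,\alpha}}(x)-V_\alpha(x)\bigr)\le C\eps_n^\gamma\bigl(1+\alpha w(x)^3+\alpha N_{n,\alpha}(x)\bigr).
\]
In particular, this normalized loss is $O(\eps_n^\gamma)$ in $L^q_{\mathrm{loc}}(\R^d)$ for every $q<\infty$, uniformly in $\alpha\in(0,\Lambda]$.
\end{theorem}

\begin{proof}
Let $X$ solve \eqref{true} under $v=v^*_{n,\alpha}$. By It\^o's formula, \eqref{residual} and \eqref{occupation},
\[
\cJ_\alpha^v(x)-V_\alpha^n(x)\le C\eps^\gamma\int_0^\infty\alpha e^{-\alpha T}\,\E_x\int_0^T\Gamma(X_t)\D t\,\D T\le C\eps^\gamma\bigl(\alpha^{-1}+w(x)^3+N_{n,\alpha}(x)\bigr).
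\]
Combine this with Theorem~\ref{Tcont}. The last assertion follows from $\int e^{N_{n,\alpha}}\varphi\,\D x\le2$.
\end{proof}

\section{Analysis of Ergodic Cost}\label{S6}

In this section $V$ and $\rho=\cE^{n*}(c_n)$ are those of Theorem~\ref{Tmodel} for $\alpha=0$. By periodicity and \eqref{reg}, $|V(y)-V(x)|\le C(w(x)+w(y))$.

\begin{theorem}\label{Tergcont}
Suppose \textup{(A1)--(A5)} hold. Then $|\cE^{n*}(c_n)-\cE^*(c)|\le C\eps_n$.
\end{theorem}

\begin{proof}
For every $x$ and $U$, the Abelian inequality, Theorem~\ref{Tcont} and Step 5 in the proof of Theorem~\ref{Tmodel} give
\[
\cE_x(c,U)\ge\limsup_{\alpha\downarrow0}\alpha V_\alpha(x)\ge\rho-C\eps .
\]
Conversely, take $\alpha=0$ and $U=v_n^*(\tilde X)$ in \eqref{shadow}. By \eqref{mom3} and \eqref{xi}, $\E|V(\tilde X_T)|$ is bounded in $T$, and $\limsup_{T\to\infty}I_T/T\le C$. Dividing by $T$ gives $\cE_x(c,U)\le\rho+C\eps$.
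\end{proof}

We can now prove the main result.

\begin{theorem}\label{Terg}
Suppose \textup{(A1)--(A5)} hold, and let $\gamma$ be as in \eqref{gamma}. If $\eps_n\le\eps_0$, then the true system under $v_n^*$ satisfies, for all $x$ and $T$,
\begin{equation}\label{regret}
\E_x\int_0^Tc\bigl(X_t,v_n^*(X_t)\bigr)\D t\le T\cE^*(c)+Cw(x)^3+C\eps_n^\gamma\bigl(T+N_{n,0}(x)\bigr),
\end{equation}
where $\int e^{N_{n,0}}\varphi\,\D x\le2$. Consequently,
\begin{equation}\label{main}
0\le\cE_x(c,v_n^*)-\cE^*(c)\le C\eps_n^\gamma\qquad\text{for Lebesgue almost every }x .
\end{equation}
In particular, if the coefficients and costs converge pointwise, then $\cE_x(c,v_n^*)\to\cE^*(c)$ for almost every $x$.
\end{theorem}

\begin{proof}
It\^o's formula and \eqref{residual} give
\[
\E_x\int_0^Tc\bigl(X_t,v_n^*(X_t)\bigr)\D t\le T\rho+V(x)-\E_xV(X_T)+C\eps^\gamma\,\E_x\int_0^T\Gamma(X_t)\D t .
\]
By \eqref{mom3}, $V(x)-\E_xV(X_T)\le Cw(x)^3$. Theorems~\ref{Tvol} and~\ref{Tergcont} now give \eqref{regret}. Since $N_{n,0}$ is finite almost everywhere, dividing by $T$ and letting $T\to\infty$ proves \eqref{main}. For the last statement, discard the countable union of the exceptional sets.
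\end{proof}

\begin{remark}
The bound \eqref{main} also holds at every $x$ from which the true closed loop has a density at some fixed time $t_0$. Indeed, $c(\cdot,v_n^*)$ is bounded, so the Markov property and Fatou's lemma give $\cE_x(c,v_n^*)\le\E_x[\cE_{X_{t_0}}(c,v_n^*)]$.
\end{remark}

\section{Counterexamples and Sharpness}\label{S7}

The proof of \eqref{div} used the fact that the optimal action responds at first order to a change in $B_n\T\nabla V$. Action constraints, or a cost with infinite curvature, can prevent this response. The feedback may then fail to repel the state from a bad equilibrium.

Let $d=1$, $d_0=0$, $\ell=2$, and
\begin{equation}\label{ex}
f(x)=-x,\quad\sigma(x)=\bigl(\tfrac12\tanh x,\,0\bigr),\quad\sigma_n(x)=\bigl(\tfrac12\tanh x,\,\tfrac1n\bigr),\quad q(x)=2+2\cos\pi x .
\end{equation}
The approximating models differ from the true one only in the noise. Consider either of the following choices of action set and cost:
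\begin{itemize}
\item[(a)] $u\in[0,1]^2$, $\ Bu=u_1-u_2$, and $c(x,u)=q(x)+u_1+u_2+\frac12|u|^2$;
\item[(b)] $u\in[-1,1]$, $\ Bu=u$, and $c(x,u)=q(x)+|u|^r$ with $1<r<2$.
\end{itemize}
Written with the scalar diffusion coefficients $\sqrt{2a}$ and $\sqrt{2a_n}$, these models satisfy every hypothesis of \cite[Theorem~4.10]{PY}, with Lyapunov function $1+x^2$, except that $a(0)=0$. In (a), the data also satisfy (A1)--(A5), and only the action constraint departs from our setting.

\begin{theorem}\label{Tcounter}
In each of \textup{(a)} and \textup{(b)}, the $n$th model has a unique continuous optimal ergodic feedback $v_n^*$, and it is locally Lipschitz. In the true model,
\[
\cE_x(c,v_n^*)=4\quad\text{for every $n$ and every }x\in\R,\qquad\text{whereas}\qquad\cE^*(c)<3 .
\]
\end{theorem}

\begin{proof}
Use the constant action with $Bu=1$. Then $\frac{\D}{\D t}\E(X_t-1)^2\le-2\E(X_t-1)^2+\frac14$. Since $q(x)\le\pi^2(x-1)^2$, we get $\cE^*(c)\le\pi^2/8+3/2<3$.

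By \cite[Theorems~3.7.11 and~3.7.12]{ABG}, the ergodic HJB equation of the $n$th model has a unique solution $V\in C^2$ with $V(0)=0$ and $V=o(x^2)$ at infinity. The optimal stationary policies are exactly its almost everywhere minimizing selectors. The equation is invariant under $x\mapsto-x$. So $V$ is even, and $V'(x)=O(|x|)$ near zero.

With $p=V'(x)$, the unique minimizers in (a) and (b) are, respectively,
\[
\bigl(1\wedge(-p-1)^+,\ 1\wedge(p-1)^+\bigr)\qquad\text{and}\qquad-\operatorname{sgn}(p)\bigl(1\wedge(|p|/r)^{1/(r-1)}\bigr).
\]
Thus $v_n^*$ is locally Lipschitz and $v_n^*(x)=o(|x|)$ near zero.

Let $\mathcal L$ be the generator of the true closed loop. There is $\delta=\delta_n>0$ such that, for $|x|\le\delta$,
\[
\mathcal L(x^2)=-2x^2+2xBv_n^*(x)+\tfrac14\tanh^2x\le-x^2 .
\]
Let $\tau$ be the exit time from $(-\delta,\delta)$. Then $e^{t\wedge\tau}X_{t\wedge\tau}^2$ is a nonnegative supermartingale. Starting from $|x|\le\delta/2$, we therefore have $\mathbb P(\tau<\infty)\le1/4$, and $X_t\to0$ on $\{\tau=\infty\}$.

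On $\{|x|\ge\delta/2\}$ the noise is uniformly nondegenerate, and for $|x|>1$ the drift points toward the origin. So the scale function is unbounded at $\pm\infty$, and $X$ reaches $[-\delta/2,\delta/2]$ almost surely from every state. By the strong Markov property, $X_t\to0$ almost surely from every state. Bounded convergence gives $\cE_x(c,v_n^*)=c(0,0)=4$.
\end{proof}

We return to unconstrained actions.

\begin{theorem}\label{Tsharp}
For each of the following properties, there is a true model with $d=m=1$ and $B=1$, and a sequence of approximating models with $0<\eps_n\to0$, that satisfy \textup{(A1)--(A5)} and have that property for all large $n$:
\begin{itemize}
\item[(i)] $\cE_0(c,v_n^*)-\cE^*(c)>1$;
\item[(ii)] $\cE_x(c,v_n^*)-\cE^*(c)\ge\eps_n/30$ for almost every $x$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take \eqref{ex} with $u\in\R$ and $c=q+u^2$. Assumption (A3) holds with $K=0$ and $P=1$. The functions $V_\alpha^n$ are even, so $v_n^*(0)=0$. The true process started at zero stays there and has cost $4$. As before, $\cE^*(c)<3$.

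(ii) Take $d_0=\ell=1$, $f=\sigma=0$ and $c=1-\cos x+u^2$, so that $\cE^*(c)=0$. Let $\chi$ be smooth and supported in $[1/2,3/2]$, with $0\le\chi\le1$ and $\chi(1)=1$. With $\delta=1/n$, put $f_n=0$, $B_n=1$, $\sigma_n=\delta^3$, and
\[
c_n(x,u)=c(x,u)+\delta^2\bigl(1-\chi(x/\delta)\bigr)\quad\text{for }|x|\le\pi,
\]
extended periodically. Then (A1)--(A5) hold and $\eps_n=\delta^2$.

Apply Theorem~\ref{Terg}, taking as the true model the deterministic system with cost $c_n$. The model error is then $\delta^3$, and the constants do not depend on $n$. Hence, for almost every $x$,
\[
\cE_x(c_n,v_n^*)\le c_n(\delta,0)+C\delta^3\le\delta^2/2+C\delta^3 .
\]
Where $\chi(x/\delta)=0$ we have $c_n\ge\delta^2$. Elsewhere $c\ge1-\cos(\delta/2)\ge\delta^2/10$. So $c\ge(\delta^2-c_n)/10$ everywhere. It follows that $\cE_x(c,v_n^*)\ge\delta^2/20-C\delta^3$ for almost every $x$, which proves (ii).
\end{proof}

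\section{Conclusion}

Nondegeneracy cannot simply be deleted from the ergodic robustness theorem of \cite{PY}, since a single degenerate point can capture every trajectory. In the class (A1)--(A5), the optimal feedback supplies the missing protection. It expands volume wherever an error in the noise matters, so from almost every initial state the process spends little time there. This gives polynomial robustness bounds that are uniform in the discount and require no ellipticity of the true system.

We do not know whether the exponents $1/4$ and $1/2$ are optimal. We have not treated state dependent input matrices, control dependent noise, or feedbacks designed for finite horizon and exit time costs.

\begin{thebibliography}{99}

\bibitem{ABG} A. Arapostathis, V. S. Borkar and M. K. Ghosh, \emph{Ergodic Control of Diffusion Processes}, Cambridge University Press, 2012.

\bibitem{Ba} P. H. Baxendale, Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms, \emph{Probab. Theory Related Fields} 81 (1989).

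\bibitem{DHT} A. Debussche, Y. Hu and G. Tessitore, Ergodic BSDEs under weak dissipative assumptions, \emph{Stochastic Process. Appl.} 121 (2011).

\bibitem{Ev} L. C. Evans, Adjoint and compensated compactness methods for Hamilton--Jacobi PDE, \emph{Arch. Ration. Mech. Anal.} 197 (2010).

\bibitem{FS} G. B. Folland and E. M. Stein, \emph{Hardy Spaces on Homogeneous Groups}, Princeton University Press, 1982.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Go} D. A. Gomes, A stochastic analogue of Aubry--Mather theory, \emph{Nonlinearity} 15 (2002).

\bibitem{GHZ} X. Guo, A. Hu and Y. Zhang, Reinforcement learning for linear-convex models with jumps via stability analysis of feedback controls, \emph{SIAM J. Control Optim.} 61 (2023).

\bibitem{JK} E. R. Jakobsen and K. H. Karlsen, Continuous dependence estimates for viscosity solutions of fully nonlinear degenerate elliptic equations, \emph{Electron. J. Differential Equations} (2002), No.~39.

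\bibitem{KRY} A. D. Kara, M. Raginsky and S. Y\"uksel, Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control, \emph{Automatica} 139 (2022).

\bibitem{KY} A. D. Kara and S. Y\"uksel, Robustness to incorrect system models in stochastic control, \emph{SIAM J. Control Optim.} 58 (2020).

\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{KV} K. Kunisch and D. V\'asquez-Varas, Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions, arXiv:2312.11981.

\bibitem{Ku} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{Lin} Y. Lin, Z. Duan, T. Li, N. Bai and Z. Sun, Characterizing robustness in nonlinear optimal control: from stability to optimality, arXiv:2607.07570.

\bibitem{MS} I. R. Manchester and J.-J. E. Slotine, Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design, \emph{IEEE Trans. Automat. Control} 62 (2017).

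\bibitem{Ph} H. Pham, \emph{Continuous-time Stochastic Control and Optimization with Financial Applications}, Springer, 2009.

\bibitem{PY} S. Pradhan and S. Y\"uksel, Robustness of stochastic optimal control to approximate diffusion models under several cost evaluation criteria, \emph{Math. Oper. Res.} 49 (2024). Theorem numbers refer to the arXiv version, first posted in May 2022.

\bibitem{RZ} C. Reisinger and Y. Zhang, Regularity and stability of feedback relaxed controls, \emph{SIAM J. Control Optim.} 59 (2021).

\bibitem{Ru} D. Ruelle, Positivity of entropy production in nonequilibrium statistical mechanics, \emph{J. Statist. Phys.} 85 (1996).

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\end{thebibliography}

\end{document}
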